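# A Discrete-Time Proof of KL Convergence for the Inexact Langevin Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wibisono and Yang bounded the Kullback–Leibler (KL) divergence of the Inexact Langevin Algorithm (ILA) uniformly in time. They assume that the target satisfies a log-Sobolev inequality (LSI) and that the squared score error has a finite moment generating function (MGF). We give a short proof of their theorem that stays in discrete time. We split the Gaussian noise of one step into two halves and expand a single KL divergence by the chain rule in two orders. The proof needs no stochastic differential equation, no Fokker–Planck equation and no quantitative moment bound on the score. It also gives smaller constants, allows larger steps, and does not need the score estimator to be Lipschitz.

## 1 Introduction

ILA is the Langevin algorithm run with an estimate in place of the score of the target distribution. The main theorem of Wibisono and Yang [WY22, Theorem 2] shows that, under LSI and an MGF bound on the error, the KL divergence to the target decays exponentially down to a bias. The bias is linear in the step size and in the error, and it does not grow with the running time. This paper gives a simpler proof of that theorem.

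### 1.1 Related work

The proof in [WY22] extends the interpolation method of Vempala and Wibisono [VW19]. One step of the algorithm is embedded in a diffusion, and KL divergence is differentiated along the resulting Fokker–Planck equation. The error terms involve the second moment of the score, which is bounded through Talagrand's transport inequality. We keep one idea from [WY22], the use of the Donsker–Varadhan inequality to transfer the score error from the target to the law of an iterate. The need for an MGF assumption is studied in [CCSW26, GTYZ26].

For the exact score, interpolation can be streamlined by bounding the second moment of the score through Fisher information [CEL+22, Lemma 16]. This already allows step sizes of order $1/L$ for an $L$-smooth target [Che]. Altschuler and Chewi [AC24, Theorem 4.4] give another analysis of the exact case, by local comparison with the Langevin diffusion. These arguments also pass through continuous time.

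Our reference process is one step of the proximal sampler of Lee, Shen and Tian [LST21], whose convergence under LSI was proved in [CCSW22]. Liang and Chen [LC23] observed that the Langevin algorithm is a proximal sampler with a Gaussian approximation of its second half-step. Approximate implementations of that half-step are also analyzed in [CW26]. We use this viewpoint, but no convergence theorem for the proximal sampler. Our Lemma 3 is a discrete counterpart of Föllmer's relation between entropy and time-reversed drift [Föl85].

### 1.2 Our contribution

We reduce the theorem to three linear inequalities, Lemmas 2–4, each proved in a few lines. They share one quantity $\Delta$, which measures how far the last half-step, viewed backward from its endpoint, is from pure Gaussian noise. The chain rule shows that KL divergence drops by $\Delta$, up to an error. The same $\Delta$ controls both the Fisher information of the new iterate and the length of the step. We have not found this argument in earlier work.

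| | [WY22] | This paper |
|---|---|---|
| Basic tool | Fokker–Planck equation | chain rule for KL divergence |
| Moment bound on the score | via Talagrand's inequality | not needed |
| Lipschitz estimator | required | optional |
| Step size | $h<\min\{\frac{\alpha}{12LL_s},\frac1{2\alpha}\}$ | $h\le\frac1{8L}$ |
| Coefficient of $\varepsilon_{\rm mgf}$ | $8/3$ | $8/9$ |

*Table 1: The two analyses of ILA, in the notation of Section 3.*

## 2 Problem Setting

### 2.1 Sampling with an inexact score

The target is a probability density $\nu\propto e^{-f}$ on $\mathbb R^d$, with score $s_\nu=-\nabla f$. Given a measurable estimator $s:\mathbb R^d\to\mathbb R^d$ and a step size $h>0$, ILA is the iteration

$$x_{k+1}=x_k+h\,s(x_k)+\sqrt{2h}\,z_k. \tag{1}$$

The $z_k$ have law $\gamma=\mathcal N(0,I)$ and are independent of each other and of $x_0$. We write $\rho_k$ for the law of $x_k$.

### 2.2 Notations and standard facts

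KL divergence and relative Fisher information are denoted by

$$H_\mu(\rho)=\mathbb E_\rho\log\frac{d\rho}{d\mu},\qquad J_\mu(\rho)=\mathbb E_\rho\Big\|\nabla\log\frac{d\rho}{d\mu}\Big\|^2 .$$

We say that $\mu$ is $\alpha$-LSI if $2\alpha H_\mu(\rho)\le J_\mu(\rho)$ for every $\rho$ with a positive $C^1$ density. We use four textbook facts.

**(F1) Chain rule** [DE97]. For laws $P,Q$ of a pair $(u,v)$,
$$H_Q(P)=H_{Q^u}(P^u)+\mathbb E_{P^u}\,H_{Q^{v|u}}(P^{v|u}).$$

**(F2) Donsker–Varadhan inequality** [DE97]. If $g$ is nonnegative or $\rho$-integrable, then $\mathbb E_\rho\, g\le H_\mu(\rho)+\log\mathbb E_\mu e^g$.

**(F3) Bakry–Émery criterion** [BE85]. If $-\log\mu$ is $\beta$-strongly convex with $\beta>0$, then $\mu$ is $\beta$-LSI. See [BL00] for a proof from the Prékopa–Leindler inequality that needs no second derivatives.

**(F4) Herbst's bound** [Led99]. If $\mu$ is $\alpha$-LSI, then $\mathbb E_\mu e^{c\|x\|^2}<\infty$ for some $c>0$. Moreover, with $m$ the mean of $\mu$, we have $\log\mathbb E_\mu e^{\langle v,x-m\rangle}\le\|v\|^2/(2\alpha)$ for all $v$.

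Fact (F4) serves only to check integrability and to compare the constants in the assumptions.

## 3 Main results

The assumptions are those of [WY22, Theorem 2].

**Assumption 1 (LSI).** The target $\nu$ is $\alpha$-LSI for some $\alpha>0$.

**Assumption 2 (MGF error).** $\varepsilon_{\rm mgf}:=\log\mathbb E_\nu\exp\big(\frac9\alpha\|s-s_\nu\|^2\big)<\infty$.

**Assumption 3 (Smoothness).** The score $s_\nu$ is $L$-Lipschitz.

**Assumption 4 (Lipschitz estimator).** The map $s$ has a finite Lipschitz constant $L_s$.

**Theorem 1.** *Let Assumptions 1–3 hold. Set $\ell=\min\{L,L_s\}$ if Assumption 4 holds, and $\ell=L$ otherwise. Then for every $0<h\le\frac1{8L}$, every $\rho_0$ and every $k\ge0$,*

$$H_\nu(\rho_k)\le e^{-\alpha hk/4}H_\nu(\rho_0)+\frac{48\,d\,\ell^2}{\alpha}\,h+\frac89\,\varepsilon_{\rm mgf}.$$

The proof is in Appendix 6.1. The next lemma, proved in Appendix 6.2, shows that our range of step sizes contains that of [WY22].

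**Lemma 1.** *Assumptions 1 and 3 imply $\alpha\le L$. Assumptions 1–4 imply $\alpha\le\frac43L_s$.*

**Corollary 1** ([WY22, Theorem 2], with the constants derived in its Section 8.2.4). *Under Assumptions 1–4, for $0<h<\min\{\frac{\alpha}{12LL_s},\frac1{2\alpha}\}$,*

$$H_\nu(\rho_k)\le e^{-\alpha hk/4}H_\nu(\rho_0)+\frac{128\,dL_s^2}{\alpha}h+\frac{768\,dL_s^2L}{\alpha}h^2+\frac83\,\varepsilon_{\rm mgf}.$$

*Proof.* Lemma 1 gives $h<\frac1{9L}$. Apply Theorem 1 and use $\ell\le L_s$. $\square$

Since $\alpha\le L$ and $\ell\le L$, Theorem 1 also gives the form with step size $h<\alpha/(12L^2)$ and discretization bias $O(dL^2h/\alpha)$.

**Remark 1.** The last line of the proof in [WY22] merges the two middle terms into $896\,dL_s^2Lh/\alpha$. That step needs a normalization such as $h\le1\le L$. Theorem 1 implies the merged bound whenever $L\ge3/56$, which includes every case in which the step is valid.

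**Remark 2.** We follow the November 2022 version of [WY22]. A later version writes $\varepsilon^2$ for $\frac\alpha9\varepsilon_{\rm mgf}$ and has the same one-step estimate. In that notation the error term of Corollary 1 is $24\varepsilon^2/\alpha$, and ours is $8\varepsilon^2/\alpha$. That version prints $8\varepsilon^2/(3\alpha)$, which is smaller than what iterating its one-step estimate gives. We do not claim that constant.

## 4 Comparing the two proofs

Interpolation must control the law of the process at every time inside a step. It requires a Fokker–Planck equation with a conditional drift, a justification for differentiating entropy and integrating by parts, and a Grönwall argument. Here the LSI of $\nu$ is applied once per step, to $\rho_{k+1}$. The only differentiation under an integral sign is that of a Gaussian kernel.

Interpolation also needs a separate bound on the drift $\mathbb E\|s(x_k)\|^2$. In [WY22] this takes their Lemma 8 together with [VW19, Lemma 12]. Here a large drift makes the last half-step unlike pure noise, so $\Delta$ already accounts for it.

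The one inequality we add is (F3). It is used once, to compare an explicit Gaussian with an explicit strongly log-concave density.

## 5 Conclusion and discussion

The stability of ILA under MGF error follows from reading one step forward and backward against a symmetric reference law. Taking $s=s_\nu$ gives a discrete-time proof of the KL bound of [VW19], up to constants. The argument relies on the additivity of KL divergence in the chain rule, and we do not address the Rényi or diffusion-model results of [WY22].

## 6 Appendix

Write $\varepsilon=\varepsilon_{\rm mgf}$. By (F2) and Assumption 2, every law $\rho$ satisfies

$$\mathbb E_\rho\|s-s_\nu\|^2\le\frac\alpha9\big(H_\nu(\rho)+\varepsilon\big). \tag{2}$$

We also use the elementary inequality

$$\|u+v\|^2\le3\|u\|^2+\tfrac32\|v\|^2. \tag{3}$$

### 6.1 Proof of Theorem 1

Fix $k$ with $H:=H_\nu(\rho_k)<\infty$. Take independent $X\sim\rho_k$ and $Z,Z'\sim\gamma$, and perform the step (1) in two halves:

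$$W=X+\sqrt h\,Z,\qquad Y=W+\sqrt h\,V,\qquad\text{where } V=\sqrt h\,s(X)+Z'.$$

Then $Y\sim\rho_{k+1}$. Put $D=s(X)-s_\nu(Y)$ and

$$H'=H_\nu(\rho_{k+1}),\qquad \Delta=\mathbb E\,H_\gamma\big(\mathrm{Law}(V\mid Y)\big),\qquad A=h\,\mathbb E\|D\|^2 .$$

By (F2) and (F4), $X$ is square integrable. By (2) and Assumption 3, so are $s(X)$, $V$, $Y$ and $D$. Thus $A$ is finite, and Lemma 2 shows that $H'$ and $\Delta$ are finite too.

**Lemma 2.** $H'+\Delta\le H+\frac47A$.

**Lemma 3.** $2\alpha hH'\le3A+3\Delta$.

**Lemma 4.** *With $M=\max\{H,H'\}$, we have* $A\le3h^2\ell^2(4\Delta+3d)+\frac{\alpha h}6(M+\varepsilon)$.

#### 6.1.1 Proof of Lemma 2

Let $\varphi$ be the density of $\mathcal N(0,hI)$, and define the probability density $\pi_w(y)=\nu(y)\varphi(w-y)/(\nu*\varphi)(w)$. Our reference law factors in two ways:

$$\Pi(x,w,y):=\nu(x)\,\varphi(w-x)\,\pi_w(y)=\nu(y)\,\varphi(w-y)\,\pi_w(x).$$

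Let $P$ be the law of $(X,W,Y)$. We expand $H_\Pi(P)$ by (F1) in two orders.

In the order $y,w,x$, the first term is $H'$ and the third is nonnegative. The second is $\Delta$, because the bijection $w\mapsto(y-w)/\sqrt h$ sends $W$ to $V$ and $\mathcal N(y,hI)$ to $\gamma$.

In the order $x,w,y$, the first term is $H$ and the second is zero. The law of $Y$ given $(X,W)=(x,w)$ is $q_{x,w}=\mathcal N(w+hs(x),hI)$. Hence

$$H'+\Delta\le H_\Pi(P)=H+\mathbb E\,H_{\pi_W}(q_{X,W}).$$

The function $-\log\pi_w$ is $(1/h-L)$-strongly convex, and

$$\nabla_y\log\frac{q_{x,w}(y)}{\pi_w(y)}=s(x)-s_\nu(y).$$

So (F3) and $hL\le\frac18$ give

$$\mathbb E\,H_{\pi_W}(q_{X,W})\le\frac{\mathbb E\|D\|^2}{2(1/h-L)}=\frac{A}{2(1-hL)}\le\frac47A.\qquad\square$$

#### 6.1.2 Proof of Lemma 3

We have $Y=U+\sqrt hZ'$, where $U=W+hs(X)$ is independent of $Z'$. So $\rho_{k+1}(y)=\mathbb E\,\varphi(y-U)$ is positive and smooth. Differentiating it gives Tweedie's formula [Efr11], $\sqrt h\,\nabla\log\rho_{k+1}(Y)=-\mathbb E[Z'\mid Y]$. Since $-Z'-\sqrt h\,s_\nu(Y)=\sqrt hD-V$, we obtain

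$$\sqrt h\,\nabla\log\frac{\rho_{k+1}}{\nu}(Y)=\sqrt h\,\mathbb E[D\mid Y]-\mathbb E[V\mid Y].$$

For any law $\mu$ with mean $b$, (F2) with $g=\langle b,\cdot\rangle$ gives $\|b\|^2\le2H_\gamma(\mu)$. Taking $\mu=\mathrm{Law}(V\mid Y)$ and averaging yields $\mathbb E\|\mathbb E[V\mid Y]\|^2\le2\Delta$. By Assumption 1, (3) and Jensen's inequality,

$$2\alpha hH'\le hJ_\nu(\rho_{k+1})\le3A+3\Delta.\qquad\square$$

#### 6.1.3 Proof of Lemma 4

Apply (F2) to $\mathrm{Law}(V\mid Y)$ with $g(v)=\|v\|^2/4$, for which $\mathbb E_\gamma e^g=2^{d/2}$. Averaging gives $\mathbb E\|V\|^2\le4\Delta+2d$. Since $Z$ is centered and independent of $V$,

$$\mathbb E\|Y-X\|^2=h\,\mathbb E\|Z+V\|^2\le h(4\Delta+3d).$$

Now write $D$ in two ways:

$$D=\big[s_\nu(X)-s_\nu(Y)\big]+(s-s_\nu)(X)=\big[s(X)-s(Y)\big]+(s-s_\nu)(Y).$$

Use the first if $\ell=L$ and the second otherwise. The bracket then has norm at most $\ell\|Y-X\|$. By (3) and (2),

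$$\mathbb E\|D\|^2\le3\ell^2h(4\Delta+3d)+\frac32\cdot\frac\alpha9(M+\varepsilon).$$

Multiplying by $h$ gives the claim. $\square$

#### 6.1.4 Proof of Theorem 1

Let $a=\alpha h$, so that $a\le\frac18$ by Lemma 1. Let $c=12dh^2\ell^2+\frac29a\varepsilon$. Add one quarter of Lemma 3 to Lemma 2, note that $\frac47+\frac34\le\frac43$, and apply Lemma 4:

$$\Big(1+\frac a2\Big)H'+\frac\Delta4\le H+\frac43A\le H+16h^2\ell^2\Delta+\frac{2a}9M+c.$$

Since $16h^2\ell^2\le\frac14$, the terms in $\Delta$ can be dropped:

$$\Big(1+\frac a2\Big)H'\le H+c+\frac{2a}9M. \tag{4}$$

If $M=H'$, then (4) gives $H'\le H+c$. So $M\le H+c$ in either case. Substituting this in (4),

$$H'\le\frac{1+2a/9}{1+a/2}\,(H+c)\le\Big(1-\frac a4\Big)(H+c),$$

where the last inequality holds for all $0<a\le\frac29$.

The theorem is trivial if $H_\nu(\rho_0)=\infty$. Otherwise this bound applies at every step by induction, and summing the geometric series gives

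$$H_\nu(\rho_k)\le\Big(1-\frac a4\Big)^kH_\nu(\rho_0)+\frac{4c}a\le e^{-\alpha hk/4}H_\nu(\rho_0)+\frac{48\,d\,\ell^2}{\alpha}h+\frac89\varepsilon.\qquad\square$$

### 6.2 Proof of Lemma 1

Let $m$ be the mean of $\nu$. For $u\in\mathbb R^d$, put $\mu=\mathcal N(m+u,I)$ and $R=\sqrt{2\alpha H_\nu(\mu)}$. This is finite because $f$ grows at most quadratically.

Facts (F2) and (F4), with $g(x)=\alpha\langle u,x-m\rangle$, give $H_\nu(\mu)\ge\alpha\|u\|^2/2$. Together with Assumption 1, this yields

$$\alpha\|u\|\le R\le\sqrt{J_\nu(\mu)}\le\sqrt d+\|s_\nu\|_{L^2(\mu)}.$$

Let $\|u\|\to\infty$, and write $O(1)$ for terms bounded independently of $u$. Assumption 3 gives $\|s_\nu\|_{L^2(\mu)}\le L\|u\|+O(1)$, so $\alpha\le L$.

Under Assumptions 2 and 4, inequality (2) also gives

$$\|s_\nu\|_{L^2(\mu)}\le\|s\|_{L^2(\mu)}+\sqrt{R^2/18+\alpha\varepsilon/9}\le L_s\|u\|+\frac R4+O(1).$$

Hence $\frac34\alpha\|u\|\le\frac34R\le L_s\|u\|+O(1)$, and so $\alpha\le\frac43L_s$. $\square$
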